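# Rate Control Can Shrink the Stability Region of Greedy Scheduling in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study link-centric dual rate control combined with greedy maximal matching, in a node-exclusive wireless network with fixed routes, Poisson user arrivals and exponential file sizes. Without rate control, greedy matching stabilizes every load strictly inside the capacity region of a tree. We show that $\gamma$-fair rate control preserves this property for all trees and all stepsizes if and only if $\gamma>1$. For each $\gamma<1$, a nine-node line is unstable inside its capacity region for every stepsize. For $\gamma=1$, this happens for large stepsizes. We also construct networks, not trees, on which greedy matching alone is throughput optimal, but the fraction of the capacity region that it retains under rate control tends to $1/2$ as $\gamma\to0$. For $\gamma<1$, no network does worse than $1/2$.

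## 1 Introduction

Cross-layer design lets the users and the scheduler of a wireless network cooperate through implicit costs. In the framework of Lin and Shroff [1], each user sets its rate from the cost of its route, and the scheduler uses the same costs to compute a maximum weighted matching (MWM). Following [2], they ask whether rate control reduces the stability region when users arrive and depart. They show that it does not if the optimal rates are reached instantaneously. Later work removed this time-scale separation for related algorithms [3, 4].

Because MWM is expensive, [1] also suggests greedy maximal matching (GMM), and reports nearly the same rates in simulation. GMM is well understood when the traffic is exogenous. It is throughput optimal under the *local pooling* condition [6], which holds on trees [7] and has been characterized for all graphs [8]. More generally, its efficiency equals the local pooling factor [9]. With rate control, the best general guarantee that we know is half of the capacity region, proved in [5] under restrictions on the utilities and the stepsize.

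These results leave open the question of [1] for the heuristic of [1]. *If GMM is throughput optimal on a network, does it remain so when rate control is switched on?* One might expect that it does, since rate control only postpones the entry of data.

In this work, we show that the answer depends on the fairness parameter $\gamma$, and changes at proportional fairness ($\gamma=1$). For $\gamma>1$, local pooling guarantees stability for every stepsize. For $\gamma<1$, it does not, even on a line and even with an arbitrarily small stepsize. For $\gamma=1$, small stepsizes are safe and large ones need not be. As $\gamma\to0$, the worst-case loss on networks where GMM alone is optimal reaches the full factor of two. All results concern the actual discrete-time algorithm, with any tie-breaking rule and no assumed separation of time scales.

The cause is a mispricing. GMM compares a link with each of its neighbors separately, so a user can be charged twice for two transmissions that take place in the same slot. We use this to produce growing cycles of the kind discovered in [11, 12]. Such cycles are known for MaxWeight when packets move from queue to queue [13]. Here every link sees the source rates at once, and the cycles come from the costs alone. Multiple equilibria caused by inconsistent prices appear in [14] for heterogeneous wireline protocols. Our proofs use fluid limits [15] and state space collapse [16].

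Section 2 describes the model. Section 3 states the results and develops a reduced description of the dynamics. Section 4 applies it to two networks, and Section 5 concludes.

## 2 The System Model

We use the model of [1, Sections 3.2 and 4.2]. Each directed link $l$ has capacity $c_l$, and we write $\tau_l=1/c_l$. A schedule is a matching, i.e., a set of links no two of which share a node. Users of group $s$ follow a fixed simple path, with $H_l^s=1$ if the path uses link $l$ and $H_l^s=0$ otherwise. They arrive as a Poisson process of rate $\lambda_s$, with exponential file sizes of mean $1/\mu_s$. The load is $\rho_s=\lambda_s/\mu_s>0$, and $n_s$ is the number of users present.

A user has peak rate $M_s$ and utility $w_sx^{1-\gamma}/(1-\gamma)$, or $w_s\log x$ if $\gamma=1$. Let $q_l$ be the implicit cost of link $l$, and let $\pi_s=\sum_lH_l^sq_l$. In slot $t$, the rate of each user and the total data sent by the group are

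$$x_s(t)=\min\{M_s,(w_s/\pi_s(t))^{1/\gamma}\},\qquad X_s(t)=x_s(t)\int_t^{t+1}n_s(u)\,du. \tag{1}$$

With stepsize $h>0$, the costs evolve as

$$q_l(t+1)=\Big[q_l(t)+h\Big(\sum_sH_l^sX_s(t)-c_l\sigma_l(t)\Big)\Big]^+, \tag{2}$$

where $\sigma(t)$ is the indicator of the schedule. Thus $q_l/h$ is the queue length, and $W_l=c_lq_l/h$ is the *weight* of the link. GMM scans the links in order of decreasing weight, and selects each link that shares no node with one already selected. Ties are broken by any fixed rule. In the system *without rate control*, $X_s(t)$ is the total size of the files arriving in slot $t$, and $n\equiv0$.

Let $\bar y_l=\tau_l\sum_sH_l^s\rho_s$. The capacity region $\Lambda$ is the set of loads for which $\bar y$ is a convex combination of matchings. We write $|\cdot|$ for the $\ell_1$ norm. The system is *stable* if, from every state, the expected time to reach the empty state $(n,q)=(0,0)$ is finite. It *diverges* if, started empty, it satisfies $\liminf_t|n(t)|/t>0$ with positive probability.

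We use local pooling in a form that refers to the load (cf. [6, 10]). A load is *pooled* if, for every nonempty set $E$ of links and every convex combination $y$ of maximal matchings of $E$, some $l\in E$ has $y_l>\bar y_l$. A network, with its routes, is *pooling* if every load strictly inside $\Lambda$ is pooled. There are two standard examples.

- **Trees and forests are pooling.** Take a link at a leaf of $E$. Every maximal matching of $E$ covers the other endpoint of this link, whereas $\bar y$ sums to less than one there.
- **Every load strictly inside $\Lambda/2$ is pooled.** Take any link of $E$. Every maximal matching of $E$ covers one of its two endpoints, whereas $\bar y$ sums to less than $1/2$ at each.

## 3 The Stability Region

### 3.1 The Main Results

The first result identifies when rate control is harmless. Part a) is essentially the theorem of [6]. The proof is in Appendix A.

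**Proposition 1** *Suppose that the load is pooled. Under GMM:*

*a) The system without rate control is stable.*

*b) If $\gamma>1$, the system (1)–(2) is stable for every $h>0$.*

*c) If $\gamma=1$, it is stable for all sufficiently small $h$, depending on the network and the load.*

The restrictions in parts b) and c) cannot be removed. In our counterexamples, $w_s=\mu_s=1$ and the peak rates are arbitrary.

**Proposition 2** *For every $\gamma\in(0,1]$, there is a line network with nine nodes and two groups, and a load strictly inside $\Lambda$, for which (1)–(2) diverges under GMM. This holds for every $h>0$ if $\gamma<1$, and for all sufficiently large $h$ if $\gamma=1$.*

The next result determines how much can be lost.

**Proposition 3** *a) In any network, every load strictly inside $\Lambda/2$ is stable under GMM. This holds for every $h>0$ if $\gamma\ne1$, and for all sufficiently small $h$ if $\gamma=1$.*

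*b) For every $\epsilon>0$ and all sufficiently small $\gamma$, there is a pooling network and a load in $(\frac12+\epsilon)\Lambda$ for which (1)–(2) diverges under GMM for every $h>0$.*

Part a) is the guarantee of [5] without restriction on $h$ when $\gamma\neq1$, and is proved in Appendix D. For $\gamma<1$, the same proof shows that MWM is stable strictly inside $\Lambda$. Hence, in our examples with $\gamma<1$, neither greedy scheduling nor rate control loses throughput by itself.

### 3.2 Block Networks

Both counterexamples have $K$ groups and $K$ node-disjoint *blocks*. Block $k$ has two *central nodes* $u_k,v_k$, joined by a *middle link* in each direction. Every group crosses every block on three consecutive links: a *side link* into one central node, a middle link, and a side link out of the other.

The two side links of group $s$ carry no other group, and both have $\tau_l=\alpha_{ks}$. Its middle link has $\tau_l=m_{ks}$. All these numbers lie in $[\tau_0,1]$ for some $\tau_0>0$. No side link at $u_k$ shares a node with a side link at $v_k$. The remaining links are *connectors* of a common large capacity. Each connector touches exactly one block, at a non-central node.

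Define

$$A_{ks}=\alpha_{ks}+m_{ks},\qquad B_{ks}=2\alpha_{ks}+m_{ks}.$$

One unit of data from group $s$ occupies each central node for time $A_{ks}$. However, if all weights in the block are equal, its cost is proportional to $B_{ks}$. This is the mispricing.

Let $V_k=\sum_{l\ni u_k}\tau_l^2W_l$ be the workload at $u_k$. Then

$$V_k(t+1)=V_k(t)+\sum_sA_{ks}X_s(t)-1+I_k(t), \tag{3}$$

where $I_k(t)\in[0,1]$ is the unused time. Fix $\xi>0$, and put $\eta=\xi\tau_0^2/2$. Call a slot *safe* if $X_s\ge\xi$ for all $s$ and $\sum_sA_{ks}X_s\le1+\eta$ for all $k$. The following lemma, proved in Appendix B, shows that GMM equalizes the weights.

**Lemma 1** *If the connector capacity is large enough, the following holds uniformly in $t$ as $R\to\infty$. Suppose that $q(0)=0$, all slots before $t$ are safe, and all $V_k\le R$ up to time $t$. Then, at time $t$, the connectors have weight $o(R)$, and any two weights in one block differ by $o(R)$.*

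We always take the connector capacity this large. Note that $I_k=0$ whenever the weights in block $k$ exceed $\tau_0^{-2}$ and all connector weights.

### 3.3 The Reduced System

Let $w_s=\mu_s=1$. For a population scale $N$, put

$$\theta=N^\gamma/h,\qquad \nu^N=n/N,\qquad p_k^N=\frac{V_k}{\Gamma_k\theta},\qquad \Gamma_k=\sum_{l\ni u_k}\tau_l^2 .$$

The costs change on the time scale $\theta$, and the populations on the time scale $N$. The ratio $\theta/N$ vanishes if $\gamma<1$, or if $\gamma=1$ and $h\to\infty$. This is the source of the threshold.

For $\nu>0$ and nonzero $p\ge0$, define

$$P_s=\sum_kB_{ks}p_k,\qquad Z_s=P_s^{1/\gamma},\qquad \phi_s=\nu_s/Z_s,\qquad L_k=\sum_sA_{ks}\phi_s .$$

Here $\phi_s$ is the rate of group $s$, and $L_k$ is the resulting load on block $k$. Let $\Omega$ be the set of $(\nu,p)$ with all $\phi_s>\xi$ and all $L_k<1+\eta$. The *fast equation*, with $\nu$ frozen, is

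$$\Gamma_k\dot p_k=L_k-1\ \text{ if }p_k>0,\qquad \Gamma_k\dot p_k=[L_k-1]^+\ \text{ if }p_k=0. \tag{4}$$

Its solutions are unique, since it is a locally Lipschitz equation projected onto an orthant.

We generate arrivals and departures by unit Poisson processes with clocks $\lambda_st$ and $\int n_sx_s$. A *run* is a sequence of sample paths, with $N\to\infty$, each observed from a slot that we relabel $0$. We require that:

- $\theta\to\infty$ and $\theta/N\to0$;
- each path began with $q=0$, all its slots before $0$ were safe, and $V_k=O(\theta)$ throughout them;
- the Poisson processes, restarted at time $0$, stay within $o(N)$ of their means on $[0,CN]$ for every $C$.

The next three lemmas are proved in Appendix C.

**Lemma 2** *In a run, as long as $t=O(N)$ and $(\nu^N,p^N)$ stays in a compact subset of $\Omega$, all slots are safe. Moreover, with $\phi$ and $L$ evaluated at the current scaled state:*

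*a) $\nu^N(t)=\nu^N(0)+N^{-1}\sum_{t'<t}(\rho-\phi)+o(1)$.*

*b) On the time scale $\theta$, around any sequence of slots, subsequential limits exist and solve (4).*

*c) The sum of $L_k-1$ over any interval is at most $o(N)$. Its absolute value is $o(N)$ if $p_k^N$ is bounded away from zero on the interval.*

Call block $k$ *tight* if $L_k=1$. A pair $(\nu,p)$ is an *equilibrium* if all $L_k\le1$ and every block with $p_k>0$ is tight. It is *regular* if only one block is tight, or if exactly two are tight and the matrix

$$J_{kj}=\sum_sA_{ks}B_{js}\phi_s/P_s$$

on these two blocks has positive determinant.

**Lemma 3** *a) Near a regular equilibrium, there is a locally unique equilibrium $p(\nu)$. It is regular, Lipschitz in $\nu$, and locally asymptotically stable for (4), uniformly in $\nu$.*

*b) Let $(\nu(t),p(t))$, $0\le t\le T$, be a continuous path of regular equilibria in $\Omega$ with $\dot\nu=\rho-\phi$. A run whose initial state converges to $(\nu(0),p(0))$ converges uniformly to this path on the time scale $N$.*

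Let $p^k(\nu)$ be the unique vector supported on block $k$ for which $L_k=1$. The last lemma reduces divergence to a single growing step.

**Lemma 4** *Let $\Sigma_1,\dots,\Sigma_K$ be compact subsets of the open simplex $\{\nu>0:|\nu|=1\}$ with nonempty interiors. For $\nu\in\Sigma_k$, suppose that $(\nu,p^k(\nu))$ is an equilibrium in $\Omega$ whose only tight block is $k$. Suppose also that there are $g>1$, $T<\infty$ and a compact $\mathcal K\subset\Omega$ with the following property.*

*Every run whose initial state converges to such an equilibrium has a subsequence that stays in $\mathcal K$ until times $t_N\le TN$, at which its state converges to some $(\nu',p^j(\nu'))$ with $|\nu'|\ge g$ and $\nu'/|\nu'|$ interior to $\Sigma_j$.*

*Then the system diverges for every $h$ if $\gamma<1$, and for all large $h$ if $\gamma=1$.*

## 4 Two Special Networks

### 4.1 A Line with Two Groups

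We first prove Proposition 2. Place nodes $0,\dots,8$ on a line. Group 1 travels from $0$ to $8$, and group 2 from $8$ to $0$. Nodes $0,\dots,3$ form block 1, and nodes $5,\dots,8$ form block 2. The links at node $4$ are connectors. With $a=10^{-4}$, set

$$(A_{ks},B_{ks})=\begin{cases}(1+a,\ \frac65),&s=k,\\[2pt] (1-a,\ \frac65(\frac32)^\gamma),&s\ne k.\end{cases}$$

Thus group $k$ puts the larger load on block $k$, but pays less for it. The times $\alpha=B-A$ and $m=2A-B$ lie in $[\frac1{10},1]$. We take $\tau_0=\xi=\frac1{10}$, so that $\eta=5a$.

Give both groups the load $\rho=(1-\epsilon)/2$, where $\epsilon\in(0,1)$ is so small that

$$T_0=2\log(1+2/\epsilon)\quad\text{satisfies}\quad\epsilon T_0\le a/12 .$$

The central nodes have load $1-\epsilon$. The other nodes have load at most $\frac12$ plus that of the connectors. Since the graph is a tree, the load is strictly inside $\Lambda$.

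For every $p$,

$$\frac23\,\frac{\nu_1}{\nu_2}\le\frac{\phi_1}{\phi_2}\le\frac32\,\frac{\nu_1}{\nu_2},\qquad L_{1,2}=(\phi_1+\phi_2)\pm a(\phi_1-\phi_2). \tag{5}$$

The upper bound is attained when $p_2=0$, and the lower bound when $p_1=0$. It follows that

$$\mathcal K=\{\tfrac12\le|\nu|\le2,\ \ \tfrac12\le\nu_1/\nu_2\le2,\ \ |\phi_1+\phi_2-1|\le3a\}$$

is a compact subset of $\Omega$. Let $\Sigma_1=\{|\nu|=1,\ 1.4\le\nu_1/\nu_2\le1.6\}$, and let $\Sigma_2$ be its mirror image. By symmetry, it suffices to verify Lemma 4 from $\Sigma_1$.

**The slow phase.** Follow $\dot\nu=\rho-\phi$ with $p=p^1(\nu)$. Put

$$d=\tfrac32\nu_1-\nu_2,\qquad Y=(1+a)\nu_1+(1-a)\nu_2 .$$

While $d>0$, we have $\phi_1>\frac12>\phi_2$ and $L_2<1$, so the equilibrium is regular. Also $\dot Y=-\epsilon$, $Z_2\le\frac32Y\le2$, and $\phi_1-\phi_2=d/Z_2$. Hence

$$\dot d=\tfrac12(\rho-\phi_1)-(\phi_1-\phi_2)\le-\epsilon/4-d/2 .$$

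Since $d(0)\le1$, the path reaches a point $\nu^\dagger$ with $d=0$ by time $T_0$.

Initially $Y\ge1+a/6$, so $Y\ge1+a/12$ throughout. As $\nu_1$ decreases from at most $8/13$, we get $\nu_2>0.38$ and $\nu_1/\nu_2<1.7$. The path therefore stays in the interior of $\mathcal K$. At its end,

$$\nu^\dagger_2/\nu^\dagger_1=\tfrac32,\qquad|\nu^\dagger|>Y\ge1+a/12 .$$

Apply Lemma 3b) on intervals that increase to the whole phase. This gives times at which the run converges to $(\nu^\dagger,p^1(\nu^\dagger))$, where $L_1=L_2=1$. We restart the clock at these times.

**The jump.** We claim that, while the state remains in $\mathcal K$,

$$\min(L_1,L_2)\le1+o(1),\qquad\max(L_1,L_2)\ge1-o(1). \tag{6}$$

Suppose that the first inequality fails. Lemma 2b) gives a bounded solution of (4) with $\min L_k>1$ at some time. This solution either starts with $L_1=L_2=1$ or has an infinite past. When $\min L_k>1$, both costs increase and both loads decrease. So $\min L_k$ was at least as large at all earlier times. This excludes the first possibility, and boundedness excludes the second. The other inequality follows in the same way.

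By (5) and (6), $|\phi_1+\phi_2-1|\le2a$ for large $N$. The state thus stays in $\mathcal K$ for $cN$ further slots, for some $c>0$.

Next, $p_1^N\to0$ at some times $o(N)$. Otherwise, along a subsequence, $p_1^N$ is bounded away from zero on $[0,c'N]$ for some $c'>0$. Take a limit on the time scale $N$, with average rates $x=\rho-\dot\nu$. Lemma 2c) gives

$$\sum_sA_{1s}x_s=1\ge\sum_sA_{2s}x_s,$$

so $x_1\ge\frac12\ge x_2$. Then $\dot d\le-\epsilon/4$, and $d$ becomes negative. But when $d<0$, (5) gives $x_1<x_2$, a contradiction.

Along a subsequence, the state therefore converges to a point $(\nu^\dagger,(0,p_2))$. There $\phi_2/\phi_1=9/4$, so (5) and (6) give $L_1\le1\le L_2$. From this point, the solution of (4) keeps $p_1=0$ and raises $p_2$ until block 2 is tight. By Lemma 2b), the run converges to $(\nu^\dagger,p^2(\nu^\dagger))$ after $o(N)$ more slots.

The direction of $\nu^\dagger$ is interior to $\Sigma_2$. Lemma 4 now applies with $g=1+a/12$ and $T=T_0+1$. *Q.E.D.*

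### 4.2 A Cycle of Blocks

We next prove Proposition 3b). The network is designed so that essentially one group sends at a time, with total rate about one, although the capacity is about two.

Fix $\delta\le1/100$, and index blocks and groups modulo $K$. Group $k$ crosses block $k$ from $u_k$ to $v_k$, with middle time $1-\delta$. All other groups cross it from $v_k$ to $u_k$, with middle time $\delta$. Each side link has its own outer node. Each group visits the blocks in the order $0,\dots,K-1$, and private paths of two connectors join its successive visits. The remaining parameters are as follows.

| group $s$ | $\alpha_{ks}$ | $A_{ks}$ | $B_{ks}$ |
|---|---|---|---|
| $k-1$ | $\delta$ | $2\delta$ | $3\delta$ |
| $k$ | $\delta$ | $1$ | $1+\delta$ |
| $k+1$ | $\frac12+\delta$ | $\frac12+2\delta$ | $1+3\delta$ |
| any other | $\frac12+2\delta$ | $\frac12+3\delta$ | $1+5\delta$ |

**The network is pooling.** At any load strictly inside $\Lambda$, all $\rho_s<1$, because $A_{ss}=1$. Suppose that a set $E$ of links contains a connector. Every maximal matching of $E$ contains that connector or a neighbor of it. These links comprise one side link and some connectors, so their total load is below one when the connector capacity is large. If $E$ contains no connector, it is a forest, and the argument of Section 2 applies.

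Give every group the load $\rho=1/(K-1)$. Each block is a tree, and can be served in a fraction $(\frac12+3\delta)K/(K-1)$ of the time. The connectors need an arbitrarily small additional fraction. So the load is in $(\frac12+\epsilon)\Lambda$ if $\delta$ is small and $K$ is large.

We choose, in order, $\delta$, a small $\zeta\le1/20$, a large $K$ with $4\rho<\zeta$, and a small $\gamma$. The number $\xi$ and the connector capacity are chosen last. In the rest of this section, $o(1)$ refers to $\gamma\to0$.

**The starting sets.** Let $\chi=\rho/(1-(1+2\delta)\rho)$, and consider the linear map

$$(\nu_0,\dots,\nu_{K-3})\mapsto(\nu_1+\chi\nu_0,\ \dots,\ \nu_{K-3}+\chi\nu_0,\ \chi\nu_0). \tag{7}$$

Its matrix is irreducible and has a positive diagonal entry. By the Perron–Frobenius theorem, it has an attracting positive eigendirection. Choose a compact neighborhood $U$ of this direction, consisting of positive directions, that is mapped into its own interior.

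Let $\Sigma_0$ consist of the $\nu$ with $|\nu|=1$ for which:

1. the direction of $(\nu_0,\dots,\nu_{K-3})$ is in $U$;
2. $\nu_{-2}\le\beta$;
3. $\phi_{-1}/\phi_0\le4\rho$ at $p^0(\nu)$;
4. all $\nu_s\ge\beta_\gamma$.

Here $\beta$ is small and independent of $\gamma$, and $\beta_\gamma>0$ is chosen below. Condition 3 implies $\nu_{-1}=o(\nu_0)$. Thus $\nu_0,\nu_1\ge2c_1$ on $\Sigma_0$, for some $c_1>0$ independent of $\gamma$. Let $\Sigma_k$ be the cyclic shift of $\Sigma_0$. We construct a path of regular equilibria from $\Sigma_0$ to a multiple of the interior of $\Sigma_1$.

**Basic estimates.** Suppose that $p$ is supported on blocks $0$ and $1$, that $L_0,L_1\le1$, and that

$$\nu_1\ge c_1,\qquad|\nu|\le10,\qquad\phi_{-1}\le\zeta. \tag{8}$$

We will check that (8) holds strictly along the path. For $s\notin\{-1,0,1\}$, we have $P_s/P_1\ge(1+5\delta)/(1+3\delta)$, and so $\phi_s=o(1)$. Therefore

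$$L_0=2\delta\phi_{-1}+\phi_0+(\tfrac12+2\delta)\phi_1+o(1),\qquad L_1=(\tfrac12+3\delta)\phi_{-1}+2\delta\phi_0+\phi_1+o(1).$$

In particular, $\phi_0,\phi_1\le1$, $\phi_0+\phi_1\le\frac32$, and

$$L_0=1\ \Rightarrow\ \phi_0\ge0.4,\qquad L_1=1\ \Rightarrow\ \phi_1\ge0.9. \tag{9}$$

Every other block has $L_k\le0.53\cdot1.5+\zeta+o(1)<1$.

If both blocks are tight, consider the matrix $(p_0+p_1)J$. Groups $0$ and $1$ contribute a matrix with entries $O(1/\delta)$ and determinant

$$\frac{(p_0+p_1)^2\phi_0\phi_1}{P_0P_1}\,\big(1-2\delta(\tfrac12+2\delta)\big)\big((1+\delta)^2-3\delta(1+3\delta)\big)\ge0.3 .$$

The other groups add $O((\zeta+o(1))/\delta)$ to each entry. For small $\zeta$, the determinant remains positive. All equilibria considered below are therefore regular.

**Phase I.** Follow $\dot\nu=\rho-\phi$ with $p=p^0(\nu)$, until the first time $t_1$ at which $L_1=1$. Initially $\phi_1=o(1)$, so block $0$ is the only tight block.

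The ratio $r=\phi_{-1}/\phi_0$ is a constant multiple of $\nu_{-1}/\nu_0$. When $r=4\rho$, (9) gives $\phi_{-1}\ge1.6\rho$, and

$$\frac{d}{dt}\log r\le-\frac{0.6\rho}{\nu_{-1}}+\frac1{\nu_0}<0 .$$

Hence $r\le4\rho$ throughout. In particular, $\phi_{-1}\le4\rho$ and $\nu_{-1}=o(1)$.

By (9), $\dot\nu_0\le-0.3$. Moreover,

$$\phi_1/\phi_0=\kappa\,\nu_1/\nu_0,\qquad\kappa=\Big(\frac{1+\delta}{1+3\delta}\Big)^{1/\gamma}=o(1).$$

So $\phi_1=o(1)$ until $\nu_0=\sqrt\kappa$, and only $o(1)$ time remains after that. Thus (8) holds strictly. Since $\phi_1/\phi_0\le2.5$, the phase ends before $\nu_0$ vanishes. At its end $\phi_1\ge0.9$, so $\nu_0=o(1)$. Integrating $L_0=1$ gives $t_1=\nu_0(0)+(1+2\delta)\rho t_1+o(1)$, that is,

$$\rho t_1=\chi\nu_0(0)+o(1). \tag{10}$$

**Phases II and III.** In Phase II, continue the equilibrium on blocks $0$ and $1$ by Lemma 3a), until $\phi_0=0.3$. Then block $0$ is not tight, by (9). In Phase III, continue with $p=p^1(\nu)$ until $\phi_0/\phi_1=3\rho$.

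In both phases $\dot\nu_0\le-\rho$. Hence they last $o(1)$ time, and $\nu_0/\nu_1$ decreases. In Phase III this gives $\phi_0\le\frac13$, so block $0$ remains non-tight.

In both phases we also have $\phi_1\ge0.3$. This is clear if block 1 is tight. Otherwise $p_1=0$ and $\phi_0\ge0.4$, and $\phi_1/\phi_0=\kappa\nu_1/\nu_0$ is at least its value at $t_1$, which is at least $0.9$.

It remains to control $\phi_{-1}$. Write

$$\log(Z_1/Z_0)=\log(\phi_0/\phi_1)-\log(\nu_0/\nu_1).$$

In Phase II, the first term on the right varies by less than $3$, and the second term, with its sign, increases. In Phase III, $Z_1/Z_0$ has its largest possible value. So $\log(Z_1/Z_0)$ never falls more than $3$ below an earlier value in these phases.

Both $\log(P_1/P_0)$ and $\log(P_{-1}/P_1)$ are smooth functions of $p_1/(p_0+p_1)\in[0,1]$. They have positive derivatives and depend only on $\delta$. Consequently, $\log(Z_{-1}/Z_1)$ never falls by more than a constant depending only on $\delta$. Also, $Z_1=\nu_1/\phi_1$ varies by a factor of at most $4$. We conclude that

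$$Z_{-1}(t')\le C_\delta Z_{-1}(t)\qquad\text{for }t_1\le t'\le t .$$

Since $\dot\nu_{-1}=\rho-\nu_{-1}/Z_{-1}$ and $\phi_{-1}(t_1)\le4\rho$,

$$\nu_{-1}(t)\le4\rho\max_{t_1\le t'\le t}Z_{-1}(t'),\qquad\text{so}\qquad\phi_{-1}(t)\le4C_\delta\rho<\zeta$$

for large $K$. This verifies (8).

Throughout the three phases, $Z_s\ge z:=\delta^{1/\gamma}c_1$. Hence

$$\nu_s(t)\ge\nu_s(0)e^{-t/z}+\rho z(1-e^{-t/z}). \tag{11}$$

The $Z_s$ are also bounded above, by (9). For fixed $\gamma$, the paths therefore lie in a compact set of regular equilibria, and the continuation reaches the end of Phase III.

**The end point.** At the end, $\nu_0,\nu_{-1}=o(1)$, and

$$\nu_s=\nu_s(0)+\rho t_1+o(1),\qquad1\le s\le K-2 .$$

By (10) and $(K-1)\rho=1$, we get $|\nu|=1+2\delta\rho t_1+o(1)$. This is bounded below by some $g>1$.

Now shift the indices by one. The first $K-2$ coordinates are given by (7), up to an error $\beta+o(1)$. So condition 1 holds strictly if $\beta$ is small. Condition 2 holds strictly because the old $\nu_{-1}$ is $o(1)$. Condition 3 holds strictly because $3\rho<4\rho$. Finally, (11) gives a lower bound on the final coordinates that does not involve $\beta_\gamma$. Choosing $\beta_\gamma$ small makes condition 4 strict as well.

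Choose $\xi$ below all the rates on these paths, so that they lie in a compact subset of $\Omega$. Lemmas 3b) and 4 then give divergence. *Q.E.D.*

## 5 Conclusion

Throughput optimality of greedy scheduling need not survive the addition of rate control. On trees, it survives for all stepsizes exactly when $\gamma>1$. On pooling networks, the worst-case efficiency tends to $1/2$ as $\gamma\to0$. Proposition 1 gives a design rule: use $\gamma>1$, or proportional fairness with a stepsize that is small enough for the load.

Our examples use equal capacities on paired side links, and we have not shown that divergence persists when these are perturbed. The loss proved for the line is very small, and the network that approaches $1/2$ is not a tree. The worst-case efficiency on trees, and its value for a fixed $\gamma<1$, remain open.

## Appendix

## A Proof of Proposition 1

We first record two standard tools.

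**Fluid limits.** Scale time and weights by $R\to\infty$. Suppose that the scaled weights are bounded, and that the scaled cumulative inputs converge locally uniformly to Lipschitz functions with rates $x_s(t)$. Along a subsequence, the weights and cumulative schedules converge to Lipschitz functions. At almost every time, the service fractions $y$ satisfy

$$\dot W_l\ge c_l\Big(\sum_sH_l^sx_s-c_ly_l\Big),\quad\text{with equality if }W_l>0. \tag{12}$$

Moreover, $y$ is a convex combination of matchings that GMM can return for $W(t)$ under some tie-breaking. This is because any order that is decreasing for weights sufficiently near $W(t)$ is also nonincreasing for $W(t)$. At almost every time, links with equal weights have equal derivatives.

**A stability criterion.** Let $\mathcal N=|n|+|q|/h$ and $r=\mathcal N(0)$. It suffices to find $T$ such that $\mathcal N(\lceil Tr\rceil)/r\to0$ in probability as $r\to\infty$.

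Indeed, these ratios have bounded second moments, since growth is bounded by the number and total size of the files. So $E\,\mathcal N(\lceil Tr\rceil)\le r/2$ for large $r$. Iterating, the expected time to enter a fixed bounded set is $O(r)$. From that set, the system empties within a bounded time with probability bounded below: it is enough that no user arrives and all current users finish in the first slot. Stability follows.

**The proof.** Let $r\to\infty$, and in part c) also let $h\to0$. With probability tending to one, the total data available by time $Tr$ is $O(r)$. So the costs are $O(hr)$, and every user has rate at least some $x_{\min}$ with $rx_{\min}\to\infty$. In part b), $rx_{\min}$ is of order $r^{1-1/\gamma}$. In part c), it is of order $\min(r,1/h)$.

A file of size $b$ is then completed within time $b/x_{\min}=b\cdot o(r)$. Hence, at time $tr$ for any fixed $t>0$, the number of users and the unsent data are $o(r)$ in probability. On $[1,T]$, the fluid input rate is therefore $\rho$, as it is without rate control. The fluid weights at time $1$ are bounded independently of $T$.

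Let $E$ be the set of links of maximum fluid weight, and suppose that this weight is positive. The restriction of $y$ to $E$ is a convex combination of maximal matchings of $E$. By pooling and compactness, some $l\in E$ has $y_l\ge\bar y_l+c$, with $c>0$ fixed. By (12), the maximum weight decreases at a rate bounded away from zero. It thus vanishes by a fixed time $T$. *Q.E.D.*

## B Proof of Lemma 1

Put $C_1=\tau_0^{-2}$. We may assume that all weights are $O(R)$. Indeed, $V_k\le R$ bounds the weights at $u_k$ by $C_1R$. The conclusion, applied up to the first time that any weight reaches $2C_1R$, shows that no such time occurs.

We use the following principle. Let $\Phi\ge0$ be a continuous, piecewise linear, homogeneous function of the weights. Suppose that every fluid limit has $\dot\Phi\le-c<0$ whenever $\Phi>0$. Then $\Phi=o(R)$ uniformly. To see this, take a fluid limit backwards from times with $\Phi\ge\epsilon R$. It is bounded, and it either starts from zero or has an infinite past. Both cases are impossible.

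In a fluid limit, the input rates satisfy the inequalities that define a safe slot. Let $\omega$ be the sum of the service fractions of the connectors with positive weight. Let $W_k^*$ be the largest weight in block $k$, and call the links attaining it *top links*. For the links of block $k$,

$$\dot W_l\ge\xi-C_1y_l,\qquad\dot W_k^*\le\xi/2+C_1\omega. \tag{13}$$

The first inequality follows from (12). For the second, assume $W_k^*>0$. Choose a central node that has a top side link, or either central node if there is none. Every greedy matching without a positive-weight connector contains a top link at this node. Summing $\tau_l^2\dot W_l$ over the top links there gives

$$\dot W_k^*\sum\tau_l^2\le(1+\eta)-(1-\omega),$$

which proves (13).

**Step 1: the connectors.** Let $G_k$ be $W_k^*$ minus the smaller middle weight in block $k$. Let $F=\sum\tau_l^2W_l$, summed over the connectors. Then $\dot F\le\lambda_F-\omega$, where $\lambda_F$ bounds the total connector load. Choose the connector capacity so that $2KC_1\lambda_F\le\xi/4$, and put

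$$\Phi=\sum_kG_k+2KC_1F .$$

If $G_k>0$, the lighter middle link can be scheduled only together with a positive-weight connector, so it has $y_l\le\omega$. By (13), $\dot G_k\le-\xi/2+2C_1\omega$. Hence $\dot\Phi\le-\xi/4$ whenever some $G_k>0$.

Suppose instead that all $G_k=0$ and $F>0$. Take a connector of positive weight, and a middle link $l$ of the block that it touches. Whenever $l$ is scheduled, no side link of that block is scheduled. So some connector of positive weight is scheduled, and $\omega\ge y_l$. Since $\dot W_l=\dot W_k^*$, (13) gives $C_1y_l\ge\xi/2-C_1\omega$. Thus $\omega\ge\xi/(4C_1)$, and again $\dot\Phi\le-\xi/4$.

By the principle, all connector weights are $o(R)$.

**Step 2: the two sides.** In the discrete system, let $S_u$ and $S_v$ be the sums of $\tau_l^2W_l$ over the side links at $u_k$ and at $v_k$. They receive the same input in every slot.

Suppose that the heaviest side link at $u_k$ has weight above $C_1$ and above every connector. If a side link at $v_k$ is scheduled, then no middle link is. A heaviest side link at $u_k$ is then scheduled and fully used. So $S_u-S_v$ does not increase, and the same is true if no side link at $v_k$ is scheduled.

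In all other slots, $S_u=o(R)$ by Step 1. By symmetry, $|S_u-S_v|=o(R)$ throughout.

**Step 3: equal weights.** Every fluid limit now has zero connector weights and $S_u=S_v$. Let $D_k$ be the difference between the largest and smallest weights in block $k$. Suppose that $D_k>0$, and let $l$ be a lightest link.

Every greedy matching contains a top link. If it also contains $l$, then the two are side links on opposite sides, say with $l$ at $u_k$. No side link at $u_k$ is heavier than $l$, or it would have been selected instead. This gives $S_u<S_v$, a contradiction.

Hence $y_l=0$, and (13) gives $\dot D_k\le-\xi/2$. The principle shows that $D_k=o(R)$. *Q.E.D.*

## C Proofs of Lemmas 2–4

**Proof of Lemma 2.** Suppose that all earlier slots are safe. Lemma 1, with $R$ of order $\theta$, shows that the weights in block $k$ are $\theta(p_k^N+o(1))$, and that connector weights are $o(\theta)$. Since $q_l=h\tau_lW_l$,

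$$\pi_s=N^\gamma(P_s+o(1)).$$

The peak rates are thus inactive. The population changes by $o(N)$ within a slot, so $X_s=\phi_s+o(1)$. The current slot is therefore safe, and induction applies.

Part a) follows from the Poisson representation. Parts b) and c) follow from (3), because $V_k=O(\theta)=o(N)$, and $I_k=0$ when $p_k^N$ is bounded away from zero. *Q.E.D.*

**Proof of Lemma 3.** On the tight blocks, $-\partial L/\partial p=J/\gamma$. This matrix has order at most two, positive entries and positive determinant. Hence a positive diagonal matrix $D$ makes $DJ$ symmetric and positive definite. For nearby $\nu$, and nearby $p,p'$ supported on these blocks,

$$(p-p')^TD\,(L(\nu,p)-L(\nu,p'))\le-c\|p-p'\|^2 .$$

The equilibrium conditions are thus a strongly monotone variational inequality. They have a locally unique solution $p(\nu)$, which is Lipschitz in $\nu$ and is regular by continuity.

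Under (4), the costs of the other blocks decrease to zero at a rate bounded below, and stay there. After that, the displayed inequality and the equilibrium conditions show that $\sum_kD_{kk}\Gamma_k(p_k-p_k(\nu))^2$ decays exponentially. This proves part a).

For part b), cover the path by finitely many such neighborhoods. In each, suppose that $|p^N-p(\nu^N)|$ reaches a small fixed $\epsilon$, and consider the first time that it does. Lemma 2b) gives a solution of (4) that ends at distance $\epsilon$ from the equilibrium and is never farther away. It either starts at the equilibrium or has an infinite past. The preceding paragraph excludes both. Thus $p^N-p(\nu^N)\to0$, and Lemma 2a) with Gronwall's inequality completes the proof. *Q.E.D.*

**Proof of Lemma 4.** By Lemma 3a) and compactness, there is $\delta_0>0$ with the following property. For $\nu\in\Sigma_k$, solutions of (4) that start within $\delta_0$ of $p^k(\nu)$ converge to it, inside a common compact subset of $\Omega$. Enlarge $\mathcal K$ to a compact neighborhood, in $\Omega$, of this subset and of the original $\mathcal K$.

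Call a time a *checkpoint of size $N=|n|$* if, for some $k$, we have $\nu^N\in\Sigma_k$ and $|p^N-p^k(\nu^N)|\le\delta_0$. It is *passed* if a checkpoint of size at least $\frac{1+g}2N$ follows within $(T+1)N$ slots, all of them safe and with scaled state in $\mathcal K$.

*Reaching a checkpoint.* Take $\nu$ interior to $\Sigma_k$, and let $x$ be slightly larger than the rate vector at $(\nu,p^k(\nu))$. Then $x$ is strictly safe, overloads block $k$, and underloads the other blocks. From any state, with positive probability, the next slot has $X$ arbitrarily near $x$ and ends with any prescribed $n$. This only requires suitably timed arrivals and departures.

Starting empty, use such slots until $p_k^N$ reaches the $k$th coordinate of $p^k(\nu)$, and finish with $n=\lfloor N\nu\rfloor$. By (3) and Lemma 1, the other workloads are $o(\theta)$. So, when $N$ and $\theta$ are large, a checkpoint of size about $N$ is reached with positive probability through safe slots.

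*Passing all checkpoints.* Suppose that the conclusion is false. For $\gamma<1$, let $h_j$ be a fixed stepsize at which it fails. For $\gamma=1$, take failing stepsizes $h_j\to\infty$.

Choose $N_j\ge j$ so large that $N_j^\gamma/h_j\ge j$ and the following event has positive probability. A checkpoint of size about $N_j$ is reached as above, and each Poisson process $\Pi$, restarted there, satisfies

$$|\Pi(u)-u|\le(N_j+u)/j\qquad\text{for all }u\ge0 .$$

This is possible by the strong law of large numbers. A path that passes all its successive checkpoints has linear growth of $|n|$, because their sizes grow geometrically. So for each $j$, some path in this event has a first checkpoint that is not passed. Let $N$ be its size.

Since the first checkpoint, the elapsed time and the Poisson clocks are $O(N)$. All earlier slots were safe, with workloads $O(\theta)$. These paths, observed from their failed checkpoints, therefore form a run.

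Along a subsequence, Lemma 2b) shows that the state converges after $o(N)$ slots to some $(\nu,p^k(\nu))$ with $\nu\in\Sigma_k$. The hypothesis of the lemma then shows that the checkpoint is passed, a contradiction. *Q.E.D.*

## D Proof of Proposition 3a)

For $\gamma\ge1$, apply Proposition 1. Let $\gamma<1$, and choose $\rho'=(1+\epsilon)\rho\in\Lambda/2$. We verify the criterion of Appendix A, using the Lyapunov functions of [2, 5].

With probability tending to one, up to time $Tr$ there are $O(r)$ users, $O(r)$ data, and at most $\log r$ arrivals in each slot. We work on this event.

**A bound on bursts.** Write $\bar n_s(t)=\int_t^{t+1}n_s$. For $t\ge1$, we have $\bar n_s(t-1)\ge\bar n_s(t)-2\log r$. A cost falls by at most a constant per slot, so $x_s(t-1)\ge cx_s(t)$.

If $X_s(t)$ exceeds a large multiple of $\log r$, it follows that $X_s(t-1)\ge c'X_s(t)$. By (2), $\pi_s(t)\ge c''X_s(t)$. Then (1) gives $X_s(t)\le CrX_s(t)^{-1/\gamma}$. In all cases, therefore, $X_s(t)=O(r^{\gamma/(1+\gamma)})$, and

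$$\sum_{1\le t\le Tr}|X(t)|^2=o(r^{1+\gamma}). \tag{14}$$

**The costs become small.** GMM attains at least half the maximum weight, and selects a heaviest link. Squaring (2) gives

$$\frac{\|q(t+1)\|^2-\|q(t)\|^2}{2h}\le\pi\cdot X-\max\{\pi\cdot\rho',\,c\|q\|\}+C(1+|X|^2). \tag{15}$$

By (1), $\pi_sX_s\le w_s\bar n_s^\gamma X_s^{1-\gamma}=O(r^\gamma(1+X_s))$. Thus, for $1\le t'\le t\le Tr$,

$$\|q(t)\|^2+c\sum_{i=t'}^{t-1}\|q(i)\|\le\|q(t')\|^2+O(r^{1+\gamma}),$$

where $c>0$ does not depend on $T$.

While $\|q\|$ exceeds a large multiple of $r^{(1+\gamma)/2}$, this forces it to halve within $4\|q\|/c+1$ slots. So $\|q\|=O(r^{(1+\gamma)/2})$ from time $T_1r$ onward, with $T_1$ independent of $T$. The sum of $\|q\|$ over the later slots is $O(r^{1+\gamma})$. Every later interval with length of order $r$ thus contains a slot with $\|q\|=O(r^\gamma)$.

**The populations drain.** On $[T_1,T]$, the costs are $o(r)$. Hence fluid limits of the cumulative inputs are Lipschitz. If $f_s$ denotes their rates, the limit $\nu$ of $n/r$ satisfies $\dot\nu_s=\mu_s(\rho_s-f_s)$.

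From (1),

$$w_s(\bar n_s/\rho_s')^\gamma(\rho_s'-X_s)\le\pi_s(\rho_s'-X_s)+O(1). \tag{16}$$

Indeed, below the peak rate, $w_s(\bar n_s/\rho_s')^\gamma-\pi_s$ has the sign of $X_s-\rho_s'$. At the peak rate, it is still nonnegative when $X_s\ge\rho'_s$, and otherwise $\bar n_s$ is bounded.

Sum (16) over the groups, and over an interval that starts at a slot with $\|q\|=O(r^\gamma)$. By (14) and (15), the sum of the right-hand sides is at most $o(r^{1+\gamma})$. Such starting slots are dense on the fluid scale. Therefore

$$\sum_sw_s(\nu_s/\rho_s')^\gamma(\rho_s'-f_s)\le0\quad\text{almost everywhere.}$$

It follows that

$$\Psi=\sum_s\frac{w_s\nu_s^{1+\gamma}}{(1+\gamma)\mu_s(\rho_s')^\gamma}\quad\text{satisfies}\quad\dot\Psi\le-c\,\Psi^{\gamma/(1+\gamma)} .$$

Since $\Psi(T_1)$ is bounded independently of $T$, it vanishes by a fixed time $T$. This proves stability. Under MWM, (15) holds for every $\rho'\in\Lambda$, and the same proof applies. *Q.E.D.*
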